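# Root-$N$ or no rate at all: a dichotomy for semiparametric models and the limits of robust mediation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply robust methods promise valid inference when some working models are correct and the other nuisance functions are arbitrary. We study when this promise can be kept. Consider any semiparametric model that restricts finitely many conditional means through formulas built from arithmetic, exponentials and inequalities. We prove that a Euclidean parameter either has an estimator that is asymptotically linear at every law, or has no estimator with any convergence rate, even pointwise. For consistently estimable parameters, a condition on linear spans separates the two cases. Conditional density ratios satisfy this condition. For the four mediation working models of Qi and Zhang (2026), we then construct one estimator that is asymptotically linear under five of the six pairs of correct models. The sixth pair, and every single model, admits no rate. For marginal interventional effects only two pairs suffice.

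## 1 Introduction

Natural direct and indirect effects depend on several nuisance functions, and an analyst can rarely model all of them well. Multiply robust methods respond with a list of scenarios. In each scenario a few working models are correct, the rest are arbitrary, and the estimator is asymptotically normal. Tchetgen Tchetgen and Shpitser (2012) gave three scenarios. Qi and Zhang (2026) asked whether the list can be lengthened and proposed a fourth.

The fourth scenario relies on a model for a conditional density ratio. This ratio is not a regression function, and their method for fitting it needs a second correct model. This raises a general question: when can a correct working model be fitted while everything else is arbitrary? We answer it for a broad class of semiparametric models and then complete the list for natural effects.

**Problem setup.** We observe $N$ independent copies of $(Y,A,X,M)$, with outcome $Y$, binary treatment $A$, covariates $X$ and mediators $M$. Write $S=(X^\top,M^\top)^\top$ and

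$$\pi(X)=P(A=1\mid X),\qquad q(S)=\frac{f(M\mid A=0,X)}{f(M\mid A=1,X)},$$

$$\mu(S)=E[Y\mid A=1,S],\qquad \tau(X)=E[\mu(S)\mid A=0,X].$$

Under the usual consistency and ignorability conditions, the cross-world mean $E[Y(1,M(0))]$ equals $\theta=E[\tau(X)]$. With an intercept included in $X$, the working models are

$$\operatorname{logit}\pi=X^\top\beta_\pi,\qquad \log q=S^\top\beta_q,\qquad \mu=S^\top\beta_\mu,\qquad \tau=X^\top\beta_\tau.\tag{1.1}$$

A function whose model is wrong is only assumed measurable. The law and the dimensions are fixed as $N\to\infty$, as in the classical definition of multiple robustness.

Let $\mathbb P_N$ denote the sample mean. An estimator $\hat\vartheta$ is *asymptotically linear* (AL) at a law if $\hat\vartheta-\vartheta=\mathbb P_N\phi+o_p(N^{-1/2})$ for a centered, square-integrable $\phi$. A parameter is *arbitrarily slow* on a model if, for every estimator sequence and every positive sequence $a_N\to0$, some fixed law in the model satisfies

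$$\limsup_{N\to\infty}P(\|\hat\vartheta-\vartheta\|>a_N)=1.$$

**Our contribution.**

- *A general dichotomy* (Section 3). In every model that is definable in the sense given below, a parameter that can be estimated at some rate has an AL estimator. We give a necessary and sufficient condition for this. It classifies nuisance functions into those whose generalized linear models can be fitted at the root-$N$ rate and those whose models cannot be fitted at any rate.
- *The complete list for natural effects* (Section 4). For mediators of any type, we estimate $\beta_q$ at the root-$N$ rate with no other model. As a result, any two correct models in (1.1) suffice except $(\pi,\tau)$, and no other combination suffices.

## 2 Background and Related Works

Triply robust methods cover the pairs $(\pi,\mu)$, $(\tau,\mu)$ and $(\pi,q)$ (Tchetgen Tchetgen and Shpitser, 2012; Zheng and van der Laan, 2012). The score of Qi and Zhang (2026) is also unbiased when $q$, $\tau$ and an auxiliary nested regression are correct. To fit $q$ in that case, their MQR estimator further assumes that $E[M\mid A=0,X]$ is linear. Other estimators of conditional density ratios learn further nuisance functions (Wu and Benkeser, 2024) or assume a baseline law shared across covariate values (Zhang, Reid and Sun, 2024).

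**Table 1.** Pairs of correct models that give root-$N$ estimation.

| Correct pair | Triply robust | MQR | Theorems 4.2 and 4.3 |
|---|---|---|---|
| $(\pi,\mu)$, $(\tau,\mu)$, $(\pi,q)$ | yes | yes | yes |
| $(q,\tau)$ | not covered | with a linear mediator mean | yes |
| $(q,\mu)$ | not covered | not covered | yes |
| $(\pi,\tau)$ | not covered | not covered | no rate exists |

Ritov and Bickel (1990) showed that positive semiparametric information need not yield any polynomial rate. Robins and Ritov (1997) proved related impossibility results for missing data and treatment effects. Robins and Rotnitzky (2001) and Ying (2024) studied when doubly robust estimating functions exist. Recent work weakens the conditions on one nuisance function when another is a learnable regression (Liu, Wang and Wang, 2023; Gu et al., 2026). We know of no earlier general criterion for a pointwise rate to exist without smoothness. The closest analogue is the trichotomy of universal learning rates of Bousquet et al. (2021). A gap between pointwise and uniform rates is also known for finite mixtures (Heinrich and Kahn, 2018).

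We borrow several devices:

- Random relabelling on fine partitions follows Ritov, Bickel and Robins.
- Topological and category arguments appear in work on testability (Dembo and Peres, 1994; Boeken et al., 2026).
- Lee and Liao (2018) use a vanishing Jacobian as an additional moment condition.
- Our moment norms are those of Bierens (1982).
- Our pilot for $q$ is a conditional version of the method of Sugiyama et al. (2008).

## 3 A Dichotomy for Semiparametric Models

### 3.1 Definable models and rigidity

In this section we observe copies of $(X,Z)$. The vector $X$ has an arbitrary unknown Lebesgue density, and $Z$ lies in the probability simplex $\Delta\subset\mathbb R^k$. Put $\eta(X)=E[Z\mid X]$. For a categorical mediator and $Y\in[0,1]$, the coordinates of $Z$ are $1\{A=a,M=m\}Y$ and $1\{A=a,M=m\}(1-Y)$.

A set or map is *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. This covers polynomial, log-linear and logistic specifications, inequality constraints, and finite unions of these. Let $V=\{(\beta,x,v)\}$ be a definable set with sections $V_{\beta,x}\subset\Delta$. The model consists of all pairs $(P,\beta)$ such that

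$$\eta(X)\in V_{\beta,X}\quad\text{almost surely}.\tag{3.1}$$

The target is $h(\beta)$, where $h$ is a definable vector-valued map.

A restriction $\eta(X)\in L(X)$, with $L(x)$ a linear subspace, is a conditional moment restriction and can be checked through sample averages. Nonlinear restrictions can be hidden by rapid oscillation of $\eta$. This suggests asking whether linear restrictions alone nearly determine the target.

**Definition.** The parameter $h(\beta)$ is *rigid* if, for every open box $O$ and every definable family of nonzero subspaces $L(x)\subset\mathbb R^k$, the following set is finite:

$$\bigl\{h(\beta):\ \operatorname{span}\bigl(V_{\beta,x}\cap L(x)\bigr)=L(x)\ \text{ for all }x\in O\bigr\}.\tag{3.2}$$

### 3.2 Theoretical properties

**Theorem 3.1 (Root-$N$ or no rate).** *Consider the model (3.1).*

*(a) If $h(\beta)$ is not rigid, it is arbitrarily slow.*

*(b) If $h(\beta)$ is rigid, there is a procedure returning a finite list of estimates with the following property at every member of the model. With probability tending to one the list has a nonrandom length, each entry is AL for its own limit, and one of the limits is $h(\beta)$.*

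*(c) The following are equivalent.*

1. *For some $a_N\to0$, some estimator has error $O_p(a_N)$ at every member of the model.*
2. *The parameter is rigid and has an estimator that is consistent at every member.*
3. *Some estimator is AL at every member.*

Thus an estimator with rate $1/\log\log N$ implies the existence of an asymptotically normal estimator with rate $N^{-1/2}$.

We next specialize to working models. A *nuisance function* is a continuous definable map $\nu$ from a relatively open set $U\subset\Delta$ to a Euclidean space, with any link function absorbed into $\nu$. Its working model is

$$\eta(X)\in U,\qquad \nu(\eta(X))=\beta^\top b(X).\tag{3.3}$$

Here $b$ is definable, its first coordinate is $1$, and its coordinates are linearly independent on every open set. Call $\nu$ *rigid* if each nonzero subspace $L$ is spanned by $L\cap\nu^{-1}(c)$ for only finitely many $c$. This condition involves neither $X$ nor $b$.

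**Corollary 3.1 (Which working models can be fitted).** *If $\nu$ is rigid, then $\beta$ has an estimator that is AL at every law satisfying (3.3). Otherwise $\beta$ is arbitrarily slow.*

**Corollary 3.2 (Multiple robustness).** *Let $F:U\to\mathbb R$ be bounded and continuous, and let $\vartheta=E[F(\eta(X))]$.*

*(a) If $F$ agrees with no linear form on some level set of $\nu$, then $\vartheta$ is arbitrarily slow under (3.3).*

*(b) Let $\nu_1,\dots,\nu_n$ be rigid on $U$, and suppose $F(v)=\lambda_i(\nu_i(v))^\top v$ for everywhere defined $C^1$ maps $\lambda_i$. Then one estimator is AL at every law for which $b(X)$ is bounded and (3.3) holds for at least one $\nu_i$.*

**Example 1 (Regressions and contrasts).** A ratio of linear forms in $\eta$, such as $\pi$ or $\mu$, is rigid. Its value gives a linear equation that holds on all of $L$, so $L$ determines the value. The risk difference, risk ratio and odds ratio of a $2\times2$ table are not rigid, because each of their level sets spans $\mathbb R^4$.

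**Example 2 (The density ratio is rigid).** Let $M$ be categorical, and let $U$ require all $(A,M)$ cells to be positive. For $v\in\mathbb R^k$, let $v_a$ be the vector of masses of the cells $(a,m)$, and set $L_a=\{v_a:v\in L\}$. Products below are coordinatewise.

On the level set of $q$, the vector $v_0$ is proportional to $qv_1$, and $\langle q-1,v_1\rangle=0$. If points of this level set span $L$, then $L_0=qL_1$ and $q-1\perp L_1$. Suppose the same holds for $q'$, and take a positive $f\in L_1$. Both $f$ and $q'f/q$ lie in $L_1$, so both are orthogonal to $q'-q$. Subtracting gives

$$\sum_m\frac{\{q'(m)-q(m)\}^2}{q(m)}\,f(m)=0.$$

Hence $q'=q$. Although a single risk ratio cannot be fitted at any rate, the whole density ratio can be fitted at the root-$N$ rate.

**Remark 1 (Confidence intervals).** The standard deviation $\sigma$ of a scalar influence function can be estimated by subsampling (Politis and Romano, 1994). Compute the estimator on $n=\lfloor\sqrt N\rfloor$ disjoint blocks of size $n$, and multiply the interquartile range of the results by $\sqrt n/(2z_{0.75})$. Asymptotic normality and the Dvoretzky–Kiefer–Wolfowitz inequality show that this converges to $\sigma$. Wald intervals are therefore pointwise valid whenever $\sigma>0$.

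## 4 Robust Estimation of Natural Effects

The procedure behind Theorem 3.1 is an existence argument. We now give an explicit method for the models (1.1). It allows continuous mediators and does not require $X$ to have a density.

**Assumption 1.** (a) $\pi(X)\in[c_0,1-c_0]$ for a known $c_0\in(0,1/4]$, and the two conditional laws of $M$ are equivalent. (b) $E[e^{c\|S\|}]<\infty$ for all $c$, $E[Y^4]<\infty$, and $E[SS^\top]$ is nonsingular. (c) If the model for $q$ is correct, then $\beta_q$ lies in a known compact set $\mathcal B$, which contains $0$.

### 4.1 The estimators

**Fitting the density ratio.** Let $\varphi$ be the feature map of the kernel $\kappa(x,x')=e^{-\|x-x'\|^2/2}$. For integrable $R$, the quantity $\|E[R\varphi(X)]\|^2$ is the standard Gaussian average over $u$ of $|E[Re^{iu^\top X}]|^2$. Therefore

$$E[R\varphi(X)]=0\iff E[R\mid X]=0.\tag{4.1}$$

The normalization $E[q(S)\mid A=1,X]=1$ does not involve $\pi$. It is locally informative about $\beta_q$ except in the directions

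$$\mathcal N=\{v:\ v^\top m(X)=0\text{ a.s.}\},\qquad m(X)=E[S\mid A=0,X].$$

In exactly those directions, the equation that balances $S$ across treatment groups is unbiased for *every* propensity weight. We estimate $\mathcal N$ and combine the two equations.

**Algorithm 1 (Estimator of $\beta_q$).**

1. Estimate $\pi$ by a universally consistent regression (Stone, 1977), cross-fitted over two folds and truncated to $[c_0,1-c_0]$. Let $\hat w$ be the resulting estimate of $w=(1-\pi)/\pi$.
2. Let $\hat\Pi$ project onto the eigenvectors with eigenvalue at most $N^{-1/4}$ of
$$\hat H=N^{-2}\sum_{i,i'}(1-A_i)(1-A_{i'})\kappa(X_i,X_{i'})S_iS_{i'}^\top.$$
3. Define $\hat G=(\hat G_1,\hat G_2)$ by
$$\hat G_1(\beta)=\mathbb P_N[A(e^{S^\top\beta}-1)\varphi(X)],\qquad \hat G_2(\beta)=\hat\Pi\,\mathbb P_N[\{A\hat we^{S^\top\beta}-(1-A)\}S].$$
4. Let $\tilde\beta$ minimize $N^{1/4}\|\hat G_1(\beta)\|-\mathbb P_N[(1-A)S^\top\beta]$ over $\mathcal B$.
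5. Starting at $\tilde\beta$, take $\lceil\log_2N\rceil+1$ Gauss–Newton steps for $\|\hat G\|^2$. Call the result $\hat\beta_q$, and put $\hat q=e^{S^\top\hat\beta_q}$.

**Combining five scenarios.** Let $\hat\pi$ be the logistic maximum likelihood fit, and let $\hat\mu$ be the least-squares fit among the treated. Let $\hat\tau_\mu$ be the least-squares fit of $\hat\mu$ on $X$ among the controls, and $\hat\tau_q$ that of $\hat qY$ on $X$ among the treated. The models for $\pi$, $\mu$ and $\tau$ *pass* if, respectively,

$$\|\mathbb P_N[(A-\hat\pi)\varphi(X)]\|,\quad \|\mathbb P_N[A(Y-\hat\mu)\varphi(S)]\|,\quad \|\mathbb P_N[(1-A)(\hat\mu-\hat\tau_\mu)\varphi(X)]\|$$

is at most $N^{-1/4}$. Define $\hat\theta$ by the first applicable row.

| Condition | Pair used | $\hat\theta$ |
|---|---|---|
| $\mu$ and $\pi$ pass | $(\pi,\mu)$ | $\mathbb P_N[(1-A)\hat\mu/(1-\hat\pi)]$ |
| $\mu$ and $\tau$ pass | $(\tau,\mu)$ | $\mathbb P_N\hat\tau_\mu$ |
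| $\mu$ passes | $(q,\mu)$ | $\mathbb P_N[A\hat qY+(1-A)\hat\mu]$ |
| $\pi$ passes | $(\pi,q)$ | $\mathbb P_N[A\hat qY/\hat\pi]$ |
| otherwise | $(q,\tau)$ | $\mathbb P_N\hat\tau_q$ |

The third row applies the weighting of Hong (2010) to the treated and the imputation of Vansteelandt, Bekaert and Lange (2012) to the controls.

### 4.2 Theoretical properties of the estimators

**Theorem 4.1 (The density ratio needs no second model).** *If Assumption 1 holds and the model for $q$ is correct, then $\hat\beta_q$ is AL.*

**Theorem 4.2 (Five pairs suffice).** *Let Assumption 1 hold. If some pair of models in (1.1) other than $(\pi,\tau)$ is correct, then $\hat\theta$ is AL.*

A triply robust estimator may be substituted in the three classical rows. On the triply robust class, $\hat\theta$ then equals that estimator with probability tending to one, so the two extra scenarios cost no asymptotic variance there.

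**Theorem 4.3 (No other combination suffices).** *Let $X$ contain at least one continuous covariate, and let $M$ and $Y$ be binary. Fix a subset of $\{\pi,\tau,q,\mu\}$ containing none of the five pairs. Then $\theta$ is arbitrarily slow on the laws that satisfy Assumption 1 and the corresponding models in (1.1).*

The pointwise nature of Theorem 4.2 cannot be removed.

**Proposition 4.1.** *In the setting of Theorem 4.3, with $\mathcal B$ sufficiently large, no estimator of $\theta$ is uniformly consistent under $(q,\tau)$ or under $(q,\mu)$.*

Qi and Zhang (2026) suggest extending their framework to marginal interventional effects (VanderWeele, Vansteelandt and Robins, 2014). With a post-treatment confounder $C$, put $\mu^I(c,m,X)=E[Y\mid A=1,c,m,X]$ and

$$q^I=\frac{P(m\mid A=0,X)}{P(m\mid A=1,c,X)},\qquad \tau^I=\sum_{c,m}\mu^I(c,m,X)P(c\mid A=1,X)P(m\mid A=0,X).$$

**Corollary 4.1 (Interventional effects).** *Work in the setting of Section 3, with categorical $C$ and $M$, $Y\in[0,1]$, positive $(A,C,M)$ cells and bounded $b(X)$. Use the models (3.3) for $\operatorname{logit}\pi$, $\tau^I$, $\log q^I$ and $\mu^I$. One estimator of $E[\tau^I(X)]$ is AL whenever $(q^I,\pi)$ or $(q^I,\tau^I)$ is correct. For binary $C$ and $M$, the target is arbitrarily slow under any set of these models containing neither pair.*

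## 5 Discussion

In definable models with otherwise arbitrary nuisance functions, there is no intermediate pointwise rate. Given consistency, root-$N$ estimation is possible exactly when linear restrictions determine the parameter up to finitely many values. For natural effects, this principle removes the extra models from the fourth scenario and supplies a fifth. For marginal interventional effects, it rules out quadruple robustness with the analogous four models.

The results have limits. They concern fixed laws and dimensions, whereas Qi and Zhang (2026) allow both to vary with $N$. Proposition 4.1 shows that such guarantees require further structure in the two new scenarios, and that our normal approximation can be poor at any given sample size. We make no efficiency claim and report no simulations. Theorem 3.1 treats finitely many conditional means, and a general criterion for infinitely many remains open.

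# Supplementary Material

**Notation.** A box is *rational* if its endpoints are rational. A definable set or map is *basic* if its formula uses no constants other than rationals and the finitely many appearing in $V$ and $h$. There are countably many basic sets and maps. We identify subspaces with their orthogonal projectors.

## A Auxiliary lemmas

The real exponential field is o-minimal (Wilkie, 1996). We use the following published consequences.

**Lemma A.1.**

*(a) Definable sets are Borel and differ from their interiors by Lebesgue-null sets. A definable subset of $\mathbb R$ is finite or contains an interval.*

*(b) A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^2$ outside a relatively closed definable null set. For basic inputs, the selection and the null set can be taken basic.*

*(c) A basic subset of $\mathbb R^s$ with empty interior is a finite union of basic sets, on each of which some coordinate projection to $\mathbb R^{s-1}$ is injective.*

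*(d) A definable family of real functions is a VC-subgraph class.*

*(e) If $f$ is bounded and definable, $(a_n)$ is any sequence, and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $x\mapsto\lim_{\mathcal U}f(a_n,x)$ is definable.*

Parts (a)–(d) are in van den Dries (1998, Chapters 3–7). For (e), all types over $\mathbb R$ are definable (Marker and Steinhorn, 1994). Thus $\{(x,y):f(a_n,x)<y\text{ for }\mathcal U\text{-most }n\}$ is definable, and we take the infimum over $y$.

In the next two lemmas, $X$ is uniform on a closed box $O$ and $Z$ is supported on the vertices of $\Delta$, so $\eta$ determines the law. A *labelling* is a measurable map $\sigma:O\to\{1,\dots,r\}$.

**Lemma A.2 (Random labels).** *Let $v_1,\dots,v_r:O\to\Delta$ be continuous, and let $P_\sigma$ have $\eta(x)=v_{\sigma(x)}(x)$. Fix $\sigma$ and a continuous stochastic matrix $Q(x)$. Let $\bar P$ have $\eta(x)=\sum_iQ_{\sigma(x),i}(x)v_i(x)$. There are random labellings $\sigma_n$ such that:*

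*(a) for each fixed $N$, the mixture of $P_{\sigma_n}^N$ converges to $\bar P^N$ in total variation;*

*(b) $P_X(\sigma=i,\sigma_n=i')\to E[1\{\sigma(X)=i\}Q_{ii'}(X)]$ in probability.*

*Proof.* Intersect a grid of mesh $1/n$ with the level sets of $\sigma$. In each piece fix a point $x$, and give the whole piece a label drawn from row $\sigma(x)$ of $Q(x)$, independently across pieces.

With probability tending to one, $X_1,\dots,X_N$ lie in distinct pieces. Given such covariates, the $Z_i$ are independent under the mixture. Their means converge uniformly to those under $\bar P$, by continuity of $Q$. This proves (a). In (b), the mean converges and the variance is at most the largest mass of a piece. ∎

**Lemma A.3 (Arbitrarily slow families).** *Let $I$ be a compact interval, let $v_i:I\times O\to\Delta$ be continuous, and let $c\in\mathbb R^r$. Let $P_{t,\sigma}$ have $\eta(x)=v_{\sigma(x)}(t,x)$, with target $\vartheta(t,\sigma)=t+E[c_{\sigma(X)}]$. The target is arbitrarily slow in either of the following cases.*

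*(i) $I$ has positive length, $c=0$, and for each $x$ the $v_i(t,x)$ form a basis of a space that does not depend on $t$.*

*(ii) $I=\{0\}$, the $v_i$ are constant, and some $\alpha$ satisfies $\sum_i\alpha_iv_i=0$ and $\alpha^\top c\ne0$.*

*Proof.* Identify labellings that agree almost everywhere. The pairs $(t,\sigma)$ form a complete metric space under $|t-t'|+P_X(\sigma\ne\sigma')$. The target is continuous on this space, and the law is continuous in total variation. Hence the sets

$$\Omega_n=\{(t,\sigma):P_{t,\sigma}^N(|\hat\vartheta-\vartheta(t,\sigma)|\le a_N)\ge1/n\ \text{ for all }N\ge n\}$$

are closed. If the conclusion fails for some $\hat\vartheta$ and $(a_N)$, these sets cover the space. By Baire's theorem, some $\Omega_n$ contains a ball with center $(t,\sigma)$ and radius $3\epsilon$.

Fix a stochastic matrix $Q$ with positive entries and diagonal entries greater than $1-\epsilon$. Let $\mathbf V(t,x)$ have rows $v_i(t,x)^\top$. We construct $t_u$ and $Q_u$ satisfying

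$$Q_u(x)\mathbf V(t_u,x)=Q\mathbf V(t,x).\tag{A.1}$$

In case (i), take $t_u=u\in I$. Then (A.1) defines $Q_u(x)$ uniquely and continuously. In case (ii), take $t_u=0$ and $Q_u=Q+u\mathbf 1\alpha^\top$. In both cases $Q_t=Q$, and the rows of $Q_u$ sum to one because those of $\mathbf V$ do. For $u$ close to $t$, we have $|t_u-t|<\epsilon$, and every $Q_u(x)$ is stochastic with diagonal greater than $1-\epsilon$.

Apply Lemma A.2 to $v_i(t_u,\cdot)$ and $Q_u$. By part (b), the resulting random pair lies in the ball with probability tending to one. Its target converges in probability to a number $\vartheta_u$. This number is $u$ in case (i), and a constant plus $u\alpha^\top c$ in case (ii). By (A.1), the limiting law $\bar P$ does not depend on $u$. Part (a) now gives

$$\bar P^N(|\hat\vartheta-\vartheta_u|\le2a_N)\ge1/n\qquad(N\ge n).$$

Choose $n+1$ distinct values of $u$. For large $N$ the corresponding events are disjoint, which is a contradiction. ∎

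## B Proofs of the results in Section 3

### B.1 Proof of Theorem 3.1(a)

Suppose that (3.2) is infinite for some $O$ and $L$. By Lemma A.1(a), one of its coordinate projections contains an interval. Select a definable $\beta(t)$ that satisfies the spanning condition and for which this coordinate of $h(\beta(t))$ equals $t$.

Shrink $O$ so that $\dim L(x)=r$ is constant. Select a definable basis $v_1(t,x),\dots,v_r(t,x)$ of $L(x)$ inside $V_{\beta(t),x}$. By Lemma A.1(b), these maps are continuous on a smaller closed box in $(t,x)$. Each pair $(P_{t,\sigma},\beta(t))$ belongs to the model, so Lemma A.3(i) applies. ∎

### B.2 Proof of Theorem 3.1(b)

Fix $(P,\beta)$ in the model. Since $X$ has a density, Lemma A.1(a) gives a fact that we use repeatedly: every definable set of positive probability contains a rational open box of positive probability.

**Step 1: a linear restriction of least rank.** A *field* on an open box $O$ is a definable map $\Lambda$ from $O$ to orthogonal projectors. Call it *valid* if $P(X\in O)>0$ and $\Lambda(X)\eta(X)=\eta(X)$ almost surely on $O$. The identity is valid on some box. Let $j$ be the least rank of a valid field of constant rank, over all boxes. Since $\eta\neq0$, we have $j\ge1$. Moreover,

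$$\text{every valid field has rank at least }j\text{ almost surely on its box}.\tag{B.1}$$

Otherwise its restriction to a suitable smaller box would contradict minimality.

**Step 2: a smooth parametrization.** Any valid field of rank $j$ on a rational box $O$ can be written as $\Lambda(\gamma_0,\cdot)$, with $\Lambda$ basic and $\gamma_0\in\mathbb R^s$. Choose the field, box and representation that minimize $s$. By redefining $\Lambda$ where necessary, we may assume that all its values are projectors of rank $j$. Statements about derivatives in $\gamma$ are vacuous if $s=0$.

By Lemma A.1(c) and minimality, $\gamma_0$ lies in no basic set with empty interior. Therefore

$$\text{every basic set containing }\gamma_0\text{ is a neighborhood of }\gamma_0.\tag{B.2}$$

In particular, every basic map of $\gamma$ that is defined at $\gamma_0$ is $C^2$ near $\gamma_0$.

The map $\Lambda$ is $C^2$ outside a closed basic null set. By Fubini's theorem, the set of $\gamma$ at which the section of this set has interior is null. It is also basic, so it excludes $\gamma_0$. We can thus shrink $O$, keeping it rational and of positive probability, and choose a closed rational box $K$ around $\gamma_0$ such that $\Lambda$ is $C^2$ near $K\times\bar O$. Define

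$$G(\gamma)=E\bigl[1_O(X)\{I-\Lambda(\gamma,X)\}Z\otimes\varphi(X)\bigr].$$

Then $G(\gamma_0)=0$.

**Step 3: the derivative $\dot G(\gamma_0)$ is injective.** Suppose that $\dot G(\gamma_0)v=0$ for a unit vector $v$, and write $\dot\Lambda=\partial_v\Lambda(\gamma_0,\cdot)$. By (4.1), $\dot\Lambda\eta=0$ almost surely on $O$. Hence the field $\operatorname{ran}\Lambda\cap\ker\dot\Lambda$ is valid, and (B.1) forces $\dot\Lambda\Lambda=0$ almost surely. Differentiating $\Lambda^2=\Lambda$ gives

$$\dot\Lambda=\dot\Lambda\Lambda+(\dot\Lambda\Lambda)^\top=0\quad\text{almost surely on }O.$$

So $\dot\Lambda$ vanishes identically on a rational box $O'\subset O$ of positive probability.

Consider the set of $\gamma\in K$ for which some unit vector $v$ satisfies $\partial_v\Lambda(\gamma,\cdot)=0$ on $O'$. This set is basic and contains $\gamma_0$. By (B.2) and Lemma A.1(b), it has a selection $v(\gamma)$ that is $C^2$ near $\gamma_0$.

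Along the integral curve of $v(\gamma)$ through $\gamma_0$, the field $\Lambda(\gamma,\cdot)$ does not change on $O'$. The curve is nonconstant, so it meets a point with a rational coordinate. This point represents the same valid field on $O'$ with $s-1$ parameters, which contradicts minimality.

**Step 4: finitely many candidates.** Let $\Lambda'(\beta',\gamma,x)$ be the projector onto $\operatorname{span}(V_{\beta',x}\cap\operatorname{ran}\Lambda(\gamma,x))$. Define

$$B(\gamma)=\{\beta':\Lambda'(\beta',\gamma,\cdot)=\Lambda(\gamma,\cdot)\text{ on some open box in }O\}.$$

Applying rigidity to each rational box shows that $h(B(\gamma))$ is countable. It is definable, hence finite. Order its elements lexicographically. By (B.2), after shrinking $K$,

$$h(B(\gamma))=\{h_1(\gamma),\dots,h_\ell(\gamma)\}\qquad(\gamma\in K),\tag{B.3}$$

where the $h_i$ are basic and $C^1$ near $K$.

**Step 5: a condition that the data can verify.** Define a *chart* to be any tuple $(\Lambda,O,K,h_1,\dots,h_\ell)$ of basic maps and rational boxes with three properties:

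- $\Lambda$ is projector-valued, $C^2$ and of constant positive rank near $K\times\bar O$;
- the $h_i$ are $C^1$ near $K$;
- (B.3) holds.

This definition does not involve $P$, and there are countably many charts. Enumerate them once and for all. For each chart define $G$ as above, and put

$$\delta(\beta',\gamma)=\sup_{\text{boxes }O'\subset O}\bigl\|E[1_{O'}(X)\{I-\Lambda'(\beta',\gamma,X)\}Z]\bigr\|.$$

Call the chart *certified* at $P$ if the following hold, with empty infima equal to $+\infty$.

- (C1) $\min_K\|G\|=0$.
- (C2) $\min_{\partial K}\|G\|>0$, and $\min\{\langle\dot G(\gamma)v,\dot G(\gamma')v\rangle:\gamma,\gamma'\in K,\ \|v\|=1\}>0$.
- (C3) $\inf\{\delta(\beta',\gamma):\gamma\in K,\ \beta'\notin B(\gamma)\}>0$.

*Every certified chart lists the true value.* Integrating the second part of (C2) along a segment gives $\|G(\gamma)-G(\gamma')\|\ge c\|\gamma-\gamma'\|$ on $K$, for some $c>0$. Hence $G$ has a unique zero $\gamma_*$, and it is interior. By (4.1) and (3.1),

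$$\eta(X)\in V_{\beta,X}\cap\operatorname{ran}\Lambda(\gamma_*,X)\quad\text{almost surely on }O.$$

Thus $\delta(\beta,\gamma_*)=0$. Condition (C3) gives $\beta\in B(\gamma_*)$, so $h(\beta)=h_i(\gamma_*)$ for some $i$.

*A certified chart exists.* The chart built in Steps 2–4 satisfies (C1). It satisfies (C2) when $K$ is small, by Step 3 and continuity of $\dot G$.

Suppose that (C3) fails along a sequence $(\beta_n,\gamma_n)$. Since $\beta_n\notin B(\gamma_n)$, the field $\Lambda'(\beta_n,\gamma_n,\cdot)$ has rank at most $j-1$ almost everywhere on $O$. Bounded VC classes are totally bounded in $L_1(P)$, so a subsequence of these fields converges almost surely on $O$. By Lemma A.1(e), with a nonprincipal ultrafilter, the limit agrees almost surely with a definable field $\Lambda_\infty$.

The rank of $\Lambda_\infty$ equals its trace and is therefore at most $j-1$ almost surely. Dominated convergence gives $E[1_{O'}(X)(I-\Lambda_\infty(X))Z]=0$ for every box $O'\subset O$. So $\Lambda_\infty$ is valid, which contradicts (B.1).

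**Step 6: the estimator.** For a fixed chart, replace expectations by sample means in (C1)–(C3).

The error in $\delta$ is uniformly $O_p(N^{-1/2})$, by Lemma A.1(d). The sample infimum is a definable function of the data and is therefore measurable. The integrands of $G$ and $\dot G$ are bounded and Lipschitz in $\gamma$. At each $\gamma$, the Hilbert norm of the sampling error has mean $O(N^{-1/2})$. The bounded-differences inequality on an $N^{-1}$-net then gives a uniform error $O_p(\sqrt{\log N/N})$.

Declare a sample quantity positive when it exceeds $N^{-1/4}$. For each fixed chart, this decides certification correctly with probability tending to one. Select the first chart that passes among the first $N$, returning an arbitrary list if none does. Only finitely many charts precede the first certified one, so that chart is selected with probability tending to one.

In this chart, let $\hat\gamma$ minimize the norm of the sample version $G_N$ over $K$. It is consistent for the interior point $\gamma_*$. The first-order condition and the uniform convergence of $\dot G_N$ give

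$$\hat\gamma-\gamma_*=-\{\dot G(\gamma_*)^*\dot G(\gamma_*)\}^{-1}\dot G(\gamma_*)^*G_N(\gamma_*)+o_p(N^{-1/2}).$$

By the delta method, the list $h_1(\hat\gamma),\dots,h_\ell(\hat\gamma)$ has the required properties. ∎

### B.3 Proofs of Theorem 3.1(c) and the corollaries

*Theorem 3.1(c).* Statement 3 implies statement 1. Statement 1 gives consistency, and it gives rigidity by applying part (a) with the sequence $\sqrt{a_N}$.

Assume statement 2. Find the entry of the list nearest to the consistent estimator, and return the first entry within $N^{-1/4}$ of that entry. There are finitely many limits, and all errors are $O_p(N^{-1/2})$. With probability tending to one, this rule returns the first entry whose limit is $h(\beta)$. ∎

*Corollary 3.1.* If $\nu$ is not rigid, a constant $L$ and intercept-only coefficients make (3.2) infinite.

Suppose that $\nu$ is rigid. For $a\ne0$, the set $\{x:a^\top b(x)=0\}$ is definable with empty interior, hence null. If (3.2) contained distinct $\beta_1,\beta_2,\dots$, the values $\beta_n^\top b(x)$ would all be distinct at some $x\in O$. This contradicts rigidity of $\nu$ at $L(x)$.

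It remains to give a consistent estimator. Fit a universally consistent $\hat\eta$ on half the sample, and extend $\nu$ by zero outside $U$. Divide the other half into groups of size $\dim b$. In each group solve $\beta^\top b(X_i)=\nu(\hat\eta(X_i))$. The system is almost surely nonsingular, and its solution converges in probability to $\beta$. The expected fraction of groups with error above any fixed level tends to zero, so the coordinatewise median is consistent. ∎

*Corollary 3.2.* For (a), choose from the level set a basis of its span. The linear form matching $F$ on this basis fails at another point of the level set. These finitely many points satisfy Lemma A.3(ii) with $c_i=F(v_i)$, and the resulting laws satisfy (3.3).

For (b), give the union model the parameter $(i,\beta)$. It is rigid, because (3.2) is a finite union of finite sets. Apply Theorem 3.1(b). The index coordinate of each entry is continuous and integer-valued on $K$, hence constant. Map each entry $(i,\hat\beta)$ to $\mathbb P_N[\lambda_i(\hat\beta^\top b(X))^\top Z]$. By the mean value theorem these estimates are AL, and one has limit $\vartheta$. The held-out average of $F(\hat\eta(X))$, with $F$ extended by zero, is consistent. Select an entry as in the proof of Theorem 3.1(c). ∎

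## C Proofs of the results in Section 4

### C.1 Proof of Theorem 4.1

By Assumption 1(a)–(b), both $E[ASS^\top]$ and $E[(1-A)SS^\top]$ are positive definite.

**Step 1: the pilot is consistent.** Let $G_1$ be the population version of $\hat G_1$, and put $\rho(\beta)=E[(1-A)S^\top\beta]$. Suppose that $G_1(\beta)=0$, and let $v=\beta-\beta_q$. By (4.1), $E[e^{S^\top v}\mid A=0,X]=1$. Hence

$$\rho(\beta_q)-\rho(\beta)=E[(1-A)(e^{S^\top v}-1-S^\top v)],$$

which is positive unless $v=0$. The continuous function $\|G_1(\beta)\|+\{\rho(\beta_q)-\rho(\beta)\}_+$ therefore vanishes on $\mathcal B$ only at $\beta_q$.

We have $\hat G_1(\beta_q)=O_p(N^{-1/2})$. Comparing the pilot objective at $\tilde\beta$ and $\beta_q$, and using the uniform law of large numbers, gives $\|G_1(\tilde\beta)\|=o_p(1)$ and $\rho(\tilde\beta)\ge\rho(\beta_q)-o_p(1)$. By compactness, $\tilde\beta\to\beta_q$ in probability.

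**Step 2: the Jacobian is injective.** Define $Dv=E[(1-A)(S^\top v)\varphi(X)]$. By (4.1), $\ker D=\mathcal N$. Also $\hat H=D^*D+O_p(N^{-1/2})$. Standard eigenvalue and eigenspace perturbation bounds give $\hat\Pi-\Pi=O_p(N^{-1/2})$, where $\Pi$ projects onto $\mathcal N$.

Since $\hat w$ is bounded and consistent, it converges to $w$ in probability in every $L_r(P)$ with $r<\infty$. The derivative $\hat J(\beta_q)$ of $\hat G$ thus converges to

$$Jv=\Bigl(E[\pi(X)\{m(X)^\top v\}\varphi(X)],\ \ \Pi E[(1-A)SS^\top]v\Bigr).$$

If $Jv=0$, the first component gives $v\in\mathcal N$. The inner product of the second component with $v$ is then $E[(1-A)(S^\top v)^2]$. So $v=0$.

**Step 3: the estimated weights have no first-order effect.** The average $\mathbb P_N[\{A\hat wq-(1-A)\}S]$ is $o_p(1)$. Replacing $\hat\Pi$ by $\Pi$ therefore changes $\hat G_2(\beta_q)$ by $o_p(N^{-1/2})$.

Next, $E[Aq\Pi S\mid X]=\pi(X)\Pi m(X)=0$. Given the training fold, the variable $A(\hat w-w)q\Pi S$ has mean zero and variance $o_p(1)$. Its sample mean is $o_p(N^{-1/2})$. Thus $\hat G(\beta_q)=\mathbb P_Ng+o_p(N^{-1/2})$, where

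$$g=\bigl(A(q-1)\varphi(X),\ \{Awq-(1-A)\}\Pi S\bigr)$$

is centered and square-integrable.

**Step 4: the iteration.** The second derivatives of $\hat G$ near $\beta_q$ are bounded by a constant with probability tending to one. On a small fixed ball, the same holds for $\hat J^\dagger=(\hat J^*\hat J)^{-1}\hat J^*$. By Taylor's theorem, a step $\beta^+=\beta-\hat J(\beta)^\dagger\hat G(\beta)$ satisfies

$$\beta^+-\beta_q=-\hat J(\beta)^\dagger\hat G(\beta_q)+O(\|\beta-\beta_q\|^2).\tag{C.1}$$

After shrinking the ball, $\|\beta^+-\beta_q\|\le\frac12\|\beta-\beta_q\|+c\|\hat G(\beta_q)\|$. With probability tending to one the iterates start and remain in the ball. After $\lceil\log_2N\rceil$ steps their error is $O_p(N^{-1/2})$. One further use of (C.1) gives

$$\hat\beta_q-\beta_q=-(J^*J)^{-1}J^*\mathbb P_Ng+o_p(N^{-1/2}).\qquad∎$$

### C.2 Proof of Theorem 4.2

The coefficients of $\hat\pi$, $\hat\mu$ and $\hat\tau_\mu$ are AL for their population limits, whether or not the models are correct. By (4.1), the test statistics for $\pi$ and $\mu$ are $O_p(N^{-1/2})$ under correct models and have positive limits otherwise. The same holds for $\tau$ when $\mu$ is correct.

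With probability tending to one, a fixed row is therefore selected. Its pair is correct. This is immediate for the first two rows. In the third row $\mu$ is correct and both $\pi$ and $\tau$ are wrong, so $q$ is correct. In the last two rows $\mu$ is wrong, so $q$ is correct, together with $\pi$ in the fourth row and $\tau$ in the fifth.

The identities

$$E[(1-A)\mu\mid X]=(1-\pi)\tau,\qquad E[AqY\mid X]=\pi\tau$$

show that each row has population value $\theta$ under its pair. Each row is a smooth function of sample means evaluated at AL coefficient estimates, by Theorem 4.1. The integrands and their first two derivatives are locally bounded by a multiple of $(1+|Y|)e^{c\|S\|}$, which is square-integrable. A Taylor expansion completes the proof. ∎

### C.3 Proof of Theorem 4.3

The maximal subsets to consider are $\{\pi,\tau\}$, $\{q\}$ and $\{\mu\}$. Let the nonconstant covariates be uniform on a box. We specify conditional laws indexed by $(\xi,\zeta)$. All resulting laws satisfy Assumption 1.

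*The set $\{\pi,\tau\}$.* Let $A\sim\operatorname{Ber}(1/2)$. Given $A=1$, let $M\sim\operatorname{Ber}(1/2)$ and $Y\sim\operatorname{Ber}(\xi M)$. Given $A=0$, let $M\sim\operatorname{Ber}(\zeta)$ and $Y=0$. Then $\tau=\xi\zeta$, and $\eta$ is an injective affine function of $(\xi,\zeta)$.

For $t\in[1/8,1/4]$, take the three points $(\xi,t/\xi)$ with $\xi\in\{1/2,2/3,3/4\}$. They lie on a strictly convex curve and are affinely independent. Their images form a basis of a fixed three-dimensional space. Under every labelling, $\pi=1/2$ and $\tau=\theta=t$. Lemma A.3(i) applies.

*The set $\{q\}$.* Let $A\sim\operatorname{Ber}(\xi)$, let $M$ be an independent fair coin, and let $Y\sim\operatorname{Ber}(A\zeta)$. Then $q=1$.

*The set $\{\mu\}$.* Let $1-A\sim\operatorname{Ber}(\xi)$ and $Y=M$. Let $M\sim\operatorname{Ber}(\zeta)$ for controls and $M\sim\operatorname{Ber}(1/2)$ for the treated. Then $\mu=M$.

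In both of the last two cases, $\tau=\zeta$ and $\eta$ is a linear function of $(1,\xi,\xi\zeta)$. On $\{1/4,3/4\}^2$, the functions $1,\xi,\xi\zeta,\zeta$ are linearly independent. Some $\alpha\in\mathbb R^4$ is therefore orthogonal to the first three but not to the fourth. Lemma A.3(ii) applies. ∎

### C.4 Proof of Proposition 4.1

Given $X$, let $A$ and $M$ be independent $\operatorname{Ber}(\xi(X))$ variables, with $\xi(X)\in\{1/4,3/4\}$. Then $q=1$. Apply Lemma A.2 with equal label probabilities. Under the limit $\bar P$, the vector $(A,M,Y)$ is independent of $X$, with $\pi=1/2$ and $\bar P(M=1\mid A)=3/8+A/4$. All four working models hold at $\bar P$.

If $Y=M$, the pair $(q,\mu)$ is correct under every labelling. The random targets tend to $1/2$, whereas $\theta(\bar P)=3/8$.

If $Y\sim\operatorname{Ber}\{(1+M-\xi(X))/2\}$, the pair $(q,\tau)$ is correct, with $\tau=1/2$. Under $\bar P$, the outcome regression is $1/4$ at $M=0$ and $13/20$ at $M=1$, so $\theta(\bar P)=2/5$.

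For every $N$, the mixtures approach $\bar P^N$ in total variation while the targets stay separated. Uniform consistency is therefore impossible. ∎

### C.5 Proof of Corollary 4.1

Apply Example 2 for each $c$, with $v_1$ the masses of the cells $(1,c,m)$. It shows that $L$ determines $q^I$. The linear equations $E[A-\pi\mid X]=0$ and $E[A(q^IY-\tau^I)\mid X]=0$ then show that $(q^I,\pi)$ and $(q^I,\tau^I)$ are rigid. Corollary 3.2(b) applies, using the representations $Aq^IY/\pi$ and $\tau^I\mathbf 1^\top Z$.

The maximal remaining sets are $\{\pi,\tau^I,\mu^I\}$ and $\{q^I,\mu^I\}$.

For the first, let $\pi=1/2$ and $Y=CM$. Given $A$, let $C$ and $M$ be independent Bernoulli variables, with means $(\xi,1/2)$ for the treated and $(1/2,\zeta)$ for controls. Then $\tau^I=\xi\zeta$, and $\eta$ is injective and affine in $(\xi,\zeta)$.

For the second, let $\pi=\xi$ and $Y=C$, and let $M$ be an independent fair coin. Let $C$ have mean $\zeta$ for the treated and $1/2$ for controls. Then $q^I=1$, $\tau^I=\zeta$, and $\eta$ is linear in $(1,\xi,\xi\zeta)$.

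The two arguments of Section C.3 apply, respectively. ∎

## References

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. *Proc. STOC*.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Hong, G. (2010). Ratio of mediator probability weighting for estimating natural direct and indirect effects. *JSM Proceedings*.

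Lee, J. H. and Liao, Z. (2018). On standard inference for GMM with local identification failure of known forms. *Econometric Theory* 34.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Marker, D. and Steinhorn, C. (1994). Definable types in o-minimal theories. *J. Symbolic Logic* 59.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

Qi, Z. and Zhang, Y. (2026). Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

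Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer". *Statist. Sinica* 11.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Sugiyama, M., Suzuki, T., Nakajima, S., Kashima, H., von Bünau, P. and Kawanabe, M. (2008). Direct importance estimation for covariate shift adaptation. *Ann. Inst. Statist. Math.* 60.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25.

Vansteelandt, S., Bekaert, M. and Lange, T. (2012). Imputation strategies for the estimation of natural direct and indirect effects. *Epidemiol. Methods* 1.

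Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

Wu, W. and Benkeser, D. (2024). A density ratio super learner. arXiv:2408.04796.

Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

Zhang, A. G., Reid, N. and Sun, Q. (2024). A semiparametric approach to causal inference. arXiv:2411.00950.

Zheng, W. and van der Laan, M. J. (2012). Targeted maximum likelihood estimation of natural direct effects. *Int. J. Biostat.* 8.
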